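# Multi-Source Domain Adaptation without Target Labels and Its Exact Oracle Ratios

Claude

*Autonomous unpublished manuscript*

We consider the problem of combining $k$ source classifiers for a target domain from which only $n$ unlabeled points are available. The sources may have arbitrary, even conflicting, conditional distributions. A common remedy is to prefer combinations that are smooth on a neighborhood graph of the target data. We determine how close any such procedure can come to an oracle that knows the target labels.

Suppose that a neighborhood has mass at most $1/N$, that the Laplacian has condition number $\kappa$ within the classes, and that one predictor is known to be positively correlated with the label. When the oracle's loss is small, the optimal ratio between the learner's loss and the oracle's is a step function of the sample size. Put $\delta_q=1/T_q\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_q$ is the Chebyshev polynomial. In the range $n^{q+2}/N^{q+1}\ll\log k\ll n^{q+1}/N^q$, the optimal ratio is exactly $1/(1-\delta_q)$ for classification error against the best source. It is exactly $1/(1-\delta_q^2)$ for squared error against the best convex combination.

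We give polynomial-time frameworks that attain these ratios, although almost every sample point is isolated in the graph. The matching lower bounds hold for all learners, on Euclidean neighborhood graphs in dimension $O(\log N)$. For a fixed number of accurate sources, the Laplacian weighting of Chattopadhyay et al. is optimal when $N^{1/2}\ll n\ll N^{2/3}$ and suboptimal for larger samples.

## 1. INTRODUCTION

A classifier for a physiological signal is often trained on several people and then used on a new one. Unlabeled recordings from the new subject are cheap, while labels are not. The relation between signal and label changes from person to person, so some of the trained classifiers will be useful and others will be harmful. Comparing marginal distributions cannot tell them apart.

Chattopadhyay et al. [2012] met this problem in detecting muscle fatigue. Given source predictors $f_1,\dots,f_k$, they choose a convex combination $f_\beta=\sum_s\beta_sf_s$ by solving

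$$\min_\beta\ \sum_{i,j}W(x_i,x_j)\,\big(f_\beta(x_i)-f_\beta(x_j)\big)^2 \tag{1}$$

on the unlabeled target points, where $W$ measures similarity. Both of their frameworks rest on the idea that (1) finds the sources whose conditional distributions fit the target. Their experiments support this idea. Their generalization bound, however, holds for fixed weights and contains a term that depends on the unknown target labels. It leaves open how good the learned weights are, how much unlabeled data they need, and whether another rule would do better.

In this paper we answer these questions for two classes under a spectral form of the smoothness assumption. For fixed $k$, nothing can be guaranteed when $n\ll\sqrt N$, even if one source is perfect. Past that point the optimal oracle ratio is finite, and it drops again at each of

$$n=N^{2/3},\ N^{3/4},\ N^{4/5},\ \dots$$

Between two consecutive thresholds, more data do not improve it. The reason is that connected groups of $q+1$ sample points first appear at $n=N^{q/(q+1)}$. Such groups allow polynomials of degree $q$ in the Laplacian to be estimated, and in the worst case they yield nothing better.

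We present two frameworks. The first, *Chebyshev Weighting*, replaces the Laplacian in (1) by a polynomial in the Laplacian and adds a correction for class-wise bias. The second, *Chebyshev Boosting*, uses the same statistics to build a randomized classifier. We prove finite-sample oracle inequalities for both, and then show that no learner has a smaller leading constant. In particular, for fixed $k$, a ratio of $1+\varepsilon$ is attainable with no labels and $N^{1-c}$ unlabeled points, where $c=c(\kappa,\varepsilon)>0$.

## 2. PROPOSED FRAMEWORKS

### 2.1. Problem Setting and Motivation

Let $P$ be the target distribution of $Z=(X,Y)$, with $Y\in\{-1,1\}$. Inner products and norms are those of $L^2(P)$. A *predictor* is a measurable function of $x$ with values in $[-1,1]$. Its two losses are

$$R(f)=\tfrac14\|f-Y\|^2,\qquad \operatorname{err}(f)=\tfrac12E\,[1-f(X)Y].$$

The second is the error probability of the classifier that outputs $1$ with probability $(1+f(x))/2$. Always $R\le\operatorname{err}$, with equality for $\pm1$-valued predictors.

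The learner receives source predictors $f_1,\dots,f_k$, with $k\ge2$, and $n$ independent draws of $X$. We assume nothing about the distributions on which the sources were trained. Let $\mathcal H$ be the convex hull of the sources. The two benchmarks are

$$R^*=\min_{f\in\mathcal H}R(f),\qquad \operatorname{err}^*=\min_s\operatorname{err}(f_s).$$

Let $W$ be a known symmetric similarity with values in $[0,1]$. The target Laplacian at scale $N$ is

$$(Lg)(z)=N\,E\big[W(x,X')\,(g(z)-g(Z'))\big],\qquad Z'\sim P.$$

It is self-adjoint, and $\langle g,Lg\rangle=\frac N2E\,[W(X,X')(g(Z)-g(Z'))^2]\ge0$.

**DEFINITION 1.** *Let $\kappa>1$, $\gamma\in(0,1)$ and $\eta\in[0,1]$. An instance is $(N,\kappa,\gamma,\eta)$-regular if the following hold.*

- *(A1) $N\,E\,W(x,X')\le1$ for almost every $x$, and $\|L\|\le1$.*
- *(A2) $\langle g,Lg\rangle\ge\|g\|^2/\kappa$ whenever $E[g\mid Y]=0$.*
- *(A3) $\langle Y,LY\rangle\le\eta$.*
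- *(A4) The learner is given a predictor $h$ with $\operatorname{Cov}(h,Y)\ge\gamma$.*

Condition (A1) fixes the scale. It holds whenever $E\,W(x,X')\le1/(2N)$ for all $x$. For Euclidean neighborhoods, $N$ is typically exponential in the dimension. Condition (A2) says that each class is well connected, and (A3) says that neighbors rarely have different labels.

Some condition like (A4) is necessary, because $Y$ and $-Y$ produce the same unlabeled data. The *anchor* $h$ may be only slightly better than chance. The plain average of the sources is one candidate.

The learner knows $N$, $\kappa$ and $\gamma$. Throughout, $C$ denotes a constant that depends only on $q$, $\kappa$ and $\gamma$ and may change from line to line.

*Table I. Main notation.*

| Notation | Explanation |
|---|---|
| $k$, $n$ | Numbers of sources and of unlabeled target points |
| $N$ | Inverse scale of the mass of a neighborhood |
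| $\kappa$ | Within-class condition number of $L$ |
| $\eta$ | Bound on the Laplacian energy of the labels |
| $h$, $\gamma$ | Anchor, and a lower bound on its covariance with $Y$ |
| $q$ | Degree of the polynomial in $L$ |
| $\delta=\delta_q$ | $1/T_q\big(\frac{\kappa+1}{\kappa-1}\big)$ |
| $\zeta$ | $\sqrt{(1+N/n)^q(\log k)/n}$ |

### 2.2. Chebyshev Weighting

Suppose for the moment that $\eta=0$, so that $LY=0$. For any polynomial $p$ with $p(0)=0$,

$$\langle f,p(L)f\rangle=\langle f-Y,\,p(L)(f-Y)\rangle .$$

The left side involves no labels. If $p$ is close to $1$ on $[1/\kappa,1]$, the right side is close to the within-class variance of the error $f-Y$. For $q\ge1$ we therefore take

$$p(t)=1-\delta\,T_q\Big(\frac{\kappa+1-2\kappa t}{\kappa-1}\Big)=\sum_{j=1}^qa_jt^j .$$

This polynomial satisfies $|p-1|\le\delta$ on $[1/\kappa,1]$ and $p\ge0$ on $[0,1]$.

*2.2.1. Estimating powers of the Laplacian.* Split the sample into disjoint blocks $S_0,\dots,S_{q+1}$ of size $m=\lfloor n/(q+2)\rfloor$, with empirical measures $P_0,\dots,P_{q+1}$. Define

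$$(L_ig)(x)=\frac Nm\sum_{x'\in S_i}W(x,x')\,(g(x)-g(x')).$$

For $0\le j\le q$, set

$$\hat E_j(f,f')=\tfrac12P_0\big[f\cdot L_1\cdots L_jf'+f'\cdot L_1\cdots L_jf\big].$$

This is an unbiased estimate of $\langle f,L^jf'\rangle$.

*2.2.2. Correcting for class-wise bias.* Smoothness does not detect the mean of the error on each class. For example, a constant source is perfectly smooth. We estimate these means with pseudo labels. Let

$$f^0\in\operatorname{argmin}\big\{\hat E_1(f,f):\ f\in\mathcal H,\ \operatorname{Cov}_{P_0}(f,h)\ge\gamma/2\big\},\qquad \tilde y=\operatorname{sign}(f^0-P_0f^0). \tag{2}$$

Here $\operatorname{sign}0=1$, and $f^0=f_1$ if the program is infeasible. Define $\hat b(f)\in\mathbb R^2$ by

$$\hat b_c(f)=\frac{P_{q+1}\big[(f-c)\mathbf 1\{\tilde y=c\}\big]}{\sqrt{\max\{P_{q+1}(\tilde y=c),\,\gamma/4\}}},\qquad c=\pm1 .$$

Our label-free substitute for $\langle f-Y,f'-Y\rangle$ is

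$$M(f,f')=\sum_{j=1}^qa_j\hat E_j(f,f')+\hat b(f)\cdot\hat b(f'). \tag{3}$$

It is symmetric, and affine in each argument.

*2.2.3. Proposed algorithm.* Chebyshev Weighting returns

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal H}M(f,f). \tag{4}$$

If a single source must be chosen, we take $\hat s\in\operatorname{argmin}_sM(f_s,f_s)$.

Programs (2) and (4) are quadratic programs in $k$ variables, and they can be made convex. To do so, replace the $k\times k$ matrices of $\hat E_1$ and $\sum_ja_j\hat E_j$ by nearest positive semidefinite matrices in the entrywise maximum norm. The population matrices are positive semidefinite, so this at most doubles the entrywise errors. The proofs are unaffected.

### 2.3. Chebyshev Boosting

For classification error we combine the sources nonlinearly. For $t\in[-1,1]$, let

$$\varphi(t)=\max\Big\{-1,\ \min\Big\{1,\ \frac{1+\delta}{\delta}\,t\Big\}\Big\},\qquad w(t)=\delta t+(1-\delta)\varphi(t).$$

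These maps are applied to predictors pointwise.

> **ALGORITHM 1: Chebyshev Boosting**
>
> **Input:** the sources, the anchor and the unlabeled target data.
>
> 1. Compute $\tilde y$ by (2). Set $K=\lceil1/\zeta\rceil$, $\alpha=\delta/\sqrt K$ and $t_0\equiv0$.
> 2. For $i=0,\dots,K-1$:
>    - Compute $G_i=\max_s\,[M(t_i,w(t_i))-M(t_i,f_s)]$, and let $s_i$ attain the maximum.
>    - Set $t_{i+1}=t_i-\alpha\,(w(t_i)-f_{s_i})$.
>
> **Output:** $\hat g=\varphi(t_i)$ for an index $i$ that minimizes $G_i$.

### 2.4. Theoretical Analysis

The first lemma shows that powers of $L$ can be estimated long before the sample graph is connected.

**LEMMA 1.** *Assume (A1), and let $\mathcal F$ be a fixed finite set of predictors. For $0\le j\le q$,*

$$E\max_{f,f'\in\mathcal F}\big|\hat E_j(f,f')-\langle f,L^jf'\rangle\big|\le C\sqrt{(1+N/n)^j\log(2|\mathcal F|)/n}.$$

The second shows that $M$ reproduces inner products with the unknown error, up to a relative distortion $\delta$.

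**LEMMA 2.** *Consider a regular instance and put $\theta=R^*+\sqrt\eta$. Let $\mathcal F$ be a fixed finite set of predictors that contains the sources, $h$ and the constant $1$. There is a random variable $\Delta$ that dominates the maxima in Lemma 1 and satisfies*

$$E\Delta\le C\sqrt{(1+N/n)^q\log(2|\mathcal F|)/n},$$

*such that the following holds. For all $f,f',f''\in\operatorname{conv}\mathcal F$, with $e=f-Y$ and $u=f'-f''$,*

$$\big|M(f,f')-M(f,f'')-\langle e,u\rangle\big|\le\delta\|e\|\|u\|+C\big(\theta\|e\|+\theta\|u\|+\theta^2+\Delta\big), \tag{5}$$

$$\big|M(f,f)-\|e\|^2\big|\le\delta\|e\|^2+C\big(\theta\|e\|+\theta^2+\Delta\big). \tag{6}$$

The proofs are in Appendices A and B.

*2.4.1. Error bounds on the target domain.* Write $\operatorname{Rem}(x)=x^{3/2}+\sqrt{\eta x}+\eta$.

**THEOREM 1.** *Let $q\ge1$ and $n\ge q+2$. For every regular instance there are random variables $\xi,\xi'\ge0$, with $E\xi\le C\zeta$ and $E\xi'\le C\sqrt\zeta$, such that*

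$$R(\hat f)\le\frac{R^*}{1-\delta_q^2}+C\operatorname{Rem}(R^*)+\xi, \tag{7}$$

$$\operatorname{err}(\hat g)\le\frac{\operatorname{err}^*}{1-\delta_q}+C\operatorname{Rem}(\operatorname{err}^*)+\xi'. \tag{8}$$

*If the sources are $\pm1$-valued, then also*

$$\operatorname{err}(f_{\hat s})\le\frac{1+\delta_q}{1-\delta_q}\operatorname{err}^*+C\operatorname{Rem}(\operatorname{err}^*)+\xi. \tag{9}$$

The proof is in Appendix C. Only the oracle needs to be accurate, and the other sources are unrestricted. For $n\le N$, the quantity $\zeta$ has order $\sqrt{(\log k)/n_q}$, where $n_q=n^{q+1}/N^q$ acts as an effective sample size.

*2.4.2. A matching lower bound.* The next result covers every learner, including randomized learners and those whose output is not a combination of the sources. It also covers $q=0$, for which $\delta_0=1$.

**THEOREM 2.** *Fix integers $q,n_l\ge0$, a number $\kappa>1$, and $\gamma,\varepsilon\in(0,1)$. There are constants $c_0>0$, $\mu\in(0,\varepsilon]$ and $\delta'$, with $|\delta'-\delta_q|\le\varepsilon$ and with $\delta'=1$ if $q=0$, such that the following holds. Suppose that*

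$$N\ge1/c_0,\qquad n\le c_0N,\qquad n^{q+2}/N^{q+1}\le c_0\log k .$$

*Then, in a Euclidean space of dimension at most $c_0^{-1}\log N$, there are a fixed-radius neighborhood kernel $W$, an anchor, $k$ sources with values $\pm1$, and a family of $(N,\kappa,\gamma,0)$-regular targets, each with*

$$\operatorname{err}^*=\frac\mu2(1-\delta'),\qquad R^*=\frac\mu4(1-\delta'^2).$$

*For every learner, even one that sees the labels of the first $n_l$ points, the output predictor $g$ satisfies*

$$\sup E\operatorname{err}(g)\ge(1-\varepsilon)\frac\mu2,\qquad \sup E\,R(g)\ge(1-\varepsilon)\frac\mu4,$$

*where the suprema are over the family.*

*If also $n^{q+2}/N^{q+1}\le c_0$, the construction can be chosen so that every rule that selects one source has, on some target, error $\frac\mu2(1+\delta')$ with probability at least $\frac12-\varepsilon$.*

The proof is in Appendix D. The population graphs used there are regular, so the difficulty does not come from uneven degrees.

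**DEFINITION 2.** *Fix $\kappa$ and $\gamma$, let $\eta=0$, and consider a sequence of triples $(N,n,k)$. A ratio $\rho$ is attainable if, for some $\varepsilon>0$ and some learner,*

$$E\,(\text{loss}-\rho\cdot\text{benchmark})_+\to0$$

*uniformly over regular instances whose benchmark is at most $\varepsilon$. The optimal ratio is the infimum of the attainable ratios.*

Our main result combines the two theorems.

**THEOREM 3.** *Let $q\ge1$, and suppose that $n^{q+2}/N^{q+1}=o(\log k)$ and $\log k=o(n^{q+1}/N^q)$.*

1. *For classification error against the best source, the optimal ratio is $1/(1-\delta_q)$.*
2. *For squared error against the best convex combination, it is $1/(1-\delta_q^2)$.*
3. *If also $n^{q+2}/N^{q+1}\to0$, then for selecting one of $k$ sources with values $\pm1$, it is $(1+\delta_q)/(1-\delta_q)$.*

*If instead $n=o(N)$ and $n^2=o(N\log k)$, no finite ratio is attainable in any of these problems.*

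PROOF. The first two hypotheses imply $n/N\to0$, $n\to\infty$ and $\zeta\to0$. For $\eta=0$ and $x\le\varepsilon$ we have $\operatorname{Rem}(x)\le\sqrt\varepsilon\,x$. So Theorem 1 attains every ratio above the stated one.

Given a smaller ratio $\rho$, apply Theorem 2 with $\varepsilon$ small enough. Since $\mu$ does not depend on $N$, the expectation in Definition 2 stays bounded away from zero. The last assertion is the case $q=0$ of Theorem 2, where both benchmarks vanish. □

## 3. RELATED WORK

The multi-source bounds of Ben-David et al. [2010] and Chattopadhyay et al. [2012] contain the error of the best joint hypothesis, which depends on target labels. Mansour et al. [2008] treat targets that are mixtures of the sources. Dinu et al. [2023] aggregate models without target labels and asymptotically come within a factor of two of the best aggregate. They use importance weighting under covariate shift, which excludes the conditional differences allowed here. With target labels, aggregation with leading constant one is classical [Tsybakov 2003].

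The closest positive results concern expansion and consistency regularization [Wei et al. 2021; Cai et al. 2021; HaoChen et al. 2021; Lang et al. 2024]. They show that smooth predictors on well-connected classes have small error, up to factors that depend on the expansion. Our pseudo-labeling step follows that principle, and (A4) resembles the teacher assumption of Cai et al. Methods of this kind typically evaluate a predictor on the neighborhood of each point, or draw augmented pairs. In our model, as in (1), neighbors are seen only when independent draws happen to be close. That restriction produces the thresholds.

Rigollet [2007] analyzes the cluster assumption by first estimating the clusters. Ben-David and Urner [2012] prove a square-root lower bound for adaptation under covariate shift. To our knowledge, neither the exact ratios nor the sequence of thresholds in Theorem 3 was known.

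Several of our tools have precedents.

- Powers of the Laplacian were used as regularizers by Zhou and Belkin [2011]. Kapralov et al. [2026] use polynomial filters for sublinear clustering with neighbor queries.
- Kong and Valiant [2018] combine unbiased estimates of matrix powers with polynomial approximation to estimate unexplained variance from few labeled points. That is the nearest analogue of Section 2.2.1.
- The duality between Chebyshev approximation and moment matching is central in [Wu and Yang 2019]. Klusowski and Wu [2020] obtain lower bounds for vertex sampling from graphs with matching subgraph counts. Appendix D places such graphs inside connected classes with a prescribed spectrum.
- The constant $1/(1-\delta^2)$ is that of the Kantorovich inequality.
- Algorithm 1 uses the descent argument of multicalibration and omniprediction [Hébert-Johnson et al. 2018; Gopalan et al. 2022], here run without labels.
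- Gains from improper or randomized outputs also occur in density estimation [Bousquet et al. 2019] and robust learning [Blanc 2026].

## 4. RESULTS AND ANALYSIS

### 4.1. Comparison of the Optimal Ratios

Table II evaluates Theorem 3 in one case.

*Table II. Optimal ratios for $\kappa=9$, fixed $k$ and $n=N^a$.*

| Exponent $a$ | Selecting one source | Classification | Convex weighting |
|---|---|---|---|
| $(0,\,1/2)$ | $\infty$ | $\infty$ | $\infty$ |
| $(1/2,\,2/3)$ | 9 | 5 | 2.78 |
| $(2/3,\,3/4)$ | 2.78 | 1.89 | 1.28 |
| $(3/4,\,4/5)$ | 1.65 | 1.33 | 1.06 |
| $(4/5,\,5/6)$ | 1.28 | 1.14 | 1.02 |

On the first step the three ratios are $\kappa$, $(\kappa+1)/2$ and $(\kappa+1)^2/(4\kappa)$. On every step, combining the sources exactly halves the worst-case excess classification error of selecting one. Since $T_{2q}=2T_q^2-1$, the ratio for weighting at degree $q$ equals the ratio for selection at degree $2q$.

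We also have $1/\delta_q=\cosh\big(q\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$. For large $\kappa$ and small $\varepsilon$, a ratio of $1+\varepsilon$ therefore corresponds to $q$ of order $\sqrt\kappa\log(1/\varepsilon)$. For fixed $k$, the necessary and sufficient sample size is

$$N^{1-\Theta(1/(\sqrt\kappa\log(1/\varepsilon)))}.$$

### 4.2. Performance of the Original Weighting Scheme

**PROPOSITION 1.** *Let $f^{\rm Lap}$ solve (1), and take $q=1$ in the definition of $\zeta$. On a regular instance with $\eta=0$ in which every source has error at most $\varepsilon_0$,*

$$E\,R(f^{\rm Lap})\le\frac{(\kappa+1)^2}{4\kappa}R^*+C(\varepsilon_0^2+\zeta).$$

*On each instance of Theorem 2 with $q=1$ and $k=2$, we have $R(f^{\rm Lap})\to R^*/(1-\delta'^2)$ almost surely as $n\to\infty$.*

The proof is in Appendix E. In the instances of Theorem 2, every source has error at most $\mu$, so $\varepsilon_0^2$ is negligible beside $R^*$.

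Thus, for fixed $k$ and sources with $\varepsilon_0^2\ll R^*$, no learner has a better worst-case ratio than (1) when $N^{1/2}\ll n\ll N^{2/3}$. With more data, the ratio of (1) stays the same while the optimal ratio decreases to one. The accuracy condition on the sources cannot be dropped for (1), since a constant source always minimizes it.

## 5. CONCLUSIONS

Smoothness on unlabeled target data can identify good sources under arbitrary conditional differences. We have determined the best possible guarantee for classification, convex weighting and selection, and given algorithms that attain it.

The ratios are exact in the limit of small oracle loss, with $\eta=0$ and away from the thresholds. We do not claim that the remainder terms in Theorem 1 are optimal. The extension to several classes and adaptation to unknown $N$ and $\kappa$ remain open.

## APPENDIX

### A: Proof of Lemma 1

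PROOF. We use a standard consequence of symmetrization and the finite class lemma [Massart 2000]. If $r$ functions $\Phi$ satisfy $|\Phi|\le\bar\Phi$, and $P_i$ is based on $m$ independent points, then

$$E\max_\Phi|(P_i-P)\Phi|\le2\sqrt{2\log(2r)\,P\bar\Phi^2/m}. \tag{10}$$

It suffices to treat the unsymmetrized estimate. By telescoping,

$$P_0[fL_1\cdots L_jf']-\langle f,L^jf'\rangle=(P_0-P)[fL^jf']+\sum_{i=1}^jP_0\big[fL_1\cdots L_{i-1}(L_i-L)L^{j-i}f'\big].$$

By (A1), $|L^lf'|\le2^l$ almost everywhere. So (10) bounds the first term.

For the $i$-th summand, put $g=L^{j-i}f'$ and $\phi_{x'}(x)=NW(x,x')(g(x)-g(x'))$. Given $S_0,\dots,S_{i-1}$, the summand equals $(P_i-P)\Phi$, where

$$\Phi(x')=P_0[fL_1\cdots L_{i-1}\phi_{x'}].$$

Each operator $L_l$ joins a new point $x_l\in S_l$ to the current evaluation point, and then evaluates at one of the two. Expanding therefore gives $2^{i-1}$ trees $\mathcal T$ on $\{0,\dots,i\}$ such that, with $x_i=x'$,

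$$|\Phi(x')|\le\bar\Phi(x'):=2^jN^i\sum_{\mathcal T}\ \frac1{m^i}\sum_{x_0\in S_0,\dots,x_{i-1}\in S_{i-1}}\ \prod_{\{a,b\}\in\mathcal T}W(x_a,x_b).$$

This envelope does not depend on $f$ or $f'$.

Expand $E\,P\bar\Phi^2$. Consider two tuples whose sample indices coincide exactly in the blocks $I\subseteq\{0,\dots,i-1\}$. Such pairs form a fraction at most $m^{-|I|}$ of all pairs. The two trees share $x'$, so their union is a connected graph on $2i+1-|I|$ independent points. Since $W\le1$, we may keep only a spanning tree. Integrating out its leaves one at a time with (A1) bounds the expected product by $N^{-(2i-|I|)}$. Hence

$$E\,P\bar\Phi^2\le C\sum_I(N/m)^{|I|}=C(1+N/m)^i.$$

Apply (10) conditionally, with $r=|\mathcal F|^2$, and then Jensen's inequality. Summing over $i$ and using $m\ge n/(2q+4)$ finishes the proof. □

### B: Proof of Lemma 2

PROOF. Let $\Delta$ be the largest of the deviations in Lemma 1, for $0\le j\le q$, and of the quantities

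$$\big|(P_{q+1}-P)[f\mathbf 1\{\tilde y=c\}]\big|,\qquad f\in\mathcal F,\ c=\pm1.$$

The function $\tilde y$ is independent of $S_{q+1}$. So Lemma 1 and (10) give the bound on $E\Delta$. By linearity, $\Delta$ bounds the same deviations over $\operatorname{conv}\mathcal F$.

Let $\Pi g=E[g\mid Y]$. By (A4), $\gamma\le E|Y-EY|=\operatorname{Var}Y$. It follows that $Y(Y-EY)\ge\gamma/2$, and that each class has probability at least $\gamma/4$.

*Step 1: the pseudo labels.* Put $\sigma=R^*+\eta+\Delta$. We claim that $P(\tilde y\ne Y)\le C\sigma$. We may assume that $\sigma$ is below a small constant depending on $\kappa$ and $\gamma$.

Let $f^*$ attain $R^*$. Then $\operatorname{Cov}_{P_0}(f^*,h)\ge\gamma-2\sqrt{R^*}-3\Delta\ge\gamma/2$, so $f^*$ is feasible in (2). Therefore

$$\langle f^0,Lf^0\rangle\le\langle f^*,Lf^*\rangle+2\Delta\le8R^*+2\eta+2\Delta .$$

Write $f^0=Ef^0+a(Y-EY)+v$, where $\Pi v=0$ and $|a|\le1$. By (A2) and (A3),

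$$\|v\|^2\le\kappa\langle v,Lv\rangle\le2\kappa\big(\langle f^0,Lf^0\rangle+\eta\big)\le C\sigma .$$

The constraint in (2) gives $a\operatorname{Cov}(Y,h)\ge\gamma/2-3\Delta-\|v\|\ge\gamma/4$. Hence $a\ge\gamma/4$, and

$$Y(f^0-P_0f^0)\ge\gamma^2/8-\Delta-|v| .$$

So $\tilde y\ne Y$ forces $|v|\ge\gamma^2/16$. Markov's inequality proves the claim.

*Step 2: the bias.* Define $b_c(f)=E[(f-c)\mathbf 1\{Y=c\}]/\sqrt{P(Y=c)}$. These are the coordinates of $\Pi(f-Y)$ in an orthonormal basis. Thus

$$|b(f)|^2=\langle e,\Pi e\rangle,\qquad b(f)\cdot(b(f')-b(f''))=\langle e,\Pi u\rangle,\qquad |b(f')-b(f'')|\le\|u\| .$$

The numerators of $\hat b_c$ and $b_c$ differ by at most $2\Delta+2P(\tilde y\ne Y)$. Their squared denominators are at least $\gamma/4$ and differ by at most $\Delta+P(\tilde y\ne Y)$. Also $|\hat b_c|,|b_c|\le2$. By Step 1,

$$|\hat b(f)-b(f)|\le C(\theta+\min\{\Delta,1\})\qquad\text{for all }f\in\operatorname{conv}\mathcal F. \tag{11}$$

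*Step 3: the operator.* Let $L'=(I-\Pi)L(I-\Pi)$. It vanishes on the range of $\Pi$. On the orthogonal complement its spectrum lies in $[1/\kappa,1]$. Hence $\|p(L')+\Pi-I\|\le\delta$.

We have $L1=0$ and $\|LY\|^2\le\langle Y,LY\rangle\le\eta$. So $\|L\Pi\|\le\sqrt{\eta/\gamma}$, and $\|L-L'\|\le2\sqrt{\eta/\gamma}$. Both operators are contractions, which gives $\|L^j-L'^j\|\le j\|L-L'\|$. Together with $p(0)=0$, this yields

$$\|p(L)+\Pi-I\|\le\delta+C\sqrt\eta,\qquad\|p(L)Y\|\le C\sqrt\eta,\qquad|\langle Y,p(L)Y\rangle|\le C\eta . \tag{12}$$

*Step 4: conclusion.* Up to an error $C\Delta$,

$$M(f,f')-M(f,f'')=\langle f,p(L)u\rangle+\hat b(f)\cdot(\hat b(f')-\hat b(f'')).$$

Replacing $f$ by $e$ in the first term costs at most $C\sqrt\eta\|u\|$, by (12). Replacing $\hat b$ by $b$ costs at most $C(\theta\|e\|+\theta\|u\|+\theta^2+\Delta)$, by (11) and $\|e\|,\|u\|\le2$. What remains is $\langle e,(p(L)+\Pi)u\rangle$, and the first bound in (12) gives (5).

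The same substitutions turn $M(f,f)$ into $\langle e,(p(L)+\Pi)e\rangle$. The only additional term is $\langle Y,p(L)Y\rangle$, which is at most $C\theta^2$. This gives (6). □

### C: Proof of Theorem 1

PROOF. We use the following fact three times. Let $R^*\le x\le1$, $0\le A\le8$ and $U,\Xi\ge0$. Then

$$U^2\le Ax+C(\theta U+\theta\sqrt x+\theta^2+\Xi)\quad\Longrightarrow\quad U^2\le Ax+C(\operatorname{Rem}(x)+\Xi). \tag{13}$$

Indeed, the hypothesis gives $U\le C(\sqrt x+\theta+\sqrt\Xi)$. Substitute this back, and use $\theta\le x+\sqrt\eta$.

*Proof of (7).* Take $\mathcal F=\{f_1,\dots,f_k,h,1\}$, so that $E\Delta\le C\zeta$. Put $e=\hat f-Y$ and $u=\hat f-f^*$. First-order optimality in (4) gives $M(\hat f,\hat f)-M(\hat f,f^*)\le0$. By (5),

$$\|e\|^2-4R^*=2\langle e,u\rangle-\|u\|^2\le2\delta\|e\|\|u\|-\|u\|^2+C(\theta\|e\|+\theta\|u\|+\theta^2+\Delta).$$

The first two terms on the right sum to at most $\delta^2\|e\|^2$. Also $\|u\|\le\|e\|+2\sqrt{R^*}$. Apply (13) with $U^2=(1-\delta^2)\|e\|^2$, and take $\xi=C\Delta$.

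*Proof of (9).* Put $e=f_{\hat s}-Y$, so that $\|e\|^2=4\operatorname{err}(f_{\hat s})$. Applying (6) to $f_{\hat s}$ and to a best source gives

$$(1-\delta)\|e\|^2\le4(1+\delta)\operatorname{err}^*+C\big(\theta\|e\|+\theta\sqrt{\operatorname{err}^*}+\theta^2+\Delta\big).$$

Now apply (13).

*Proof of (8).* We may assume $\zeta\le1$, since otherwise $\xi'=1$ works.

The function $w$ is increasing and $1/\delta$-Lipschitz, with $w(\pm1)=\pm1$. Since $\alpha\le\delta$, the map $t\mapsto t-\alpha w(t)$ is nondecreasing and sends $[-1,1]$ into $[-1+\alpha,1-\alpha]$. So every iterate is a predictor.

Add to $\mathcal F$ all functions $t$ and $w(t)$ that can be reached in at most $K$ steps, for any sequence of source indices. The resulting set does not depend on the sample and has at most $k^{K+3}$ elements. For this set, $E\Delta\le C\sqrt K\,\zeta\le C\sqrt\zeta$.

Consider the quadratic functional $J(t)=\langle t,p(L)t\rangle+|\hat b(t)|^2$, which lies in $[0,C]$ on predictors. Expanding it along one update gives

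$$J(t_{i+1})\le J(t_i)-2\alpha G_i+C(\alpha\Delta+\alpha^2).$$

Summing over $i$, we obtain

$$\min_iG_i\le C\Big(\frac1{\alpha K}+\alpha+\Delta\Big)\le C\Xi,\qquad\text{where }\Xi=\sqrt\zeta+\Delta .$$

Let $t$ be the chosen iterate, and write $g=\varphi(t)$ and $w=w(t)$. Let $f$ be a source that attains $\operatorname{err}^*$, and put $e=t-Y$ and $u=w-f$. Then $M(t,w)-M(t,f)\le C\Xi$. By (5) and $2\|e\|\|u\|\le\|e\|^2+\|u\|^2$,

$$2\langle e,u\rangle-\delta\|e\|^2-\delta\|u\|^2\le C(\theta\|e\|+\theta\|u\|+\theta^2+\Xi). \tag{14}$$

For $y^2=1$ and $w=\delta t+(1-\delta)g$, direct expansion verifies the identity

$$\begin{aligned}
&2(t-y)(w-f)-\delta(t-y)^2-\delta(w-f)^2\\
&\quad=2(1-\delta)(1-gy)-2(1-fy)+\delta(1-\delta^2)(g-t)^2+\delta(1-f^2)+2(g-f)(t-\delta w).
\end{aligned}$$

The term $\delta(1-f^2)$ is nonnegative. For the last term, note that

$$t-\delta w=\delta(1-\delta)\Big(\frac{1+\delta}\delta\,t-g\Big).$$

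Since $g$ is the projection of $(1+\delta)t/\delta$ onto $[-1,1]$, and $f\in[-1,1]$, the last term is nonnegative as well. Taking expectations and using (14),

$$U^2:=4(1-\delta)\operatorname{err}(g)+\delta(1-\delta^2)\|g-t\|^2\le4\operatorname{err}^*+C(\theta\|e\|+\theta\|u\|+\theta^2+\Xi).$$

Finally, $\|g-Y\|^2\le4\operatorname{err}(g)$ and $w-g=\delta(t-g)$. Hence $\|e\|\le CU$ and $\|u\|\le CU+2\sqrt{\operatorname{err}^*}$. Apply (13), and take $\xi'=C\Xi$. □

### D: Proof of Theorem 2

PROOF. We build two kinds of error region, one heavier than the other, that no $q+1$ sample points can distinguish. Parameters are chosen in this order: $\kappa'\in(1,\kappa)$ close to $\kappa$, then a large integer $D$, then a small $c_0$.

*Step 1: matching moments.* For $q\ge1$, let $t_0<\dots<t_q$ be the points of $[1/\kappa',1]$ at which $T_q\big(\frac{\kappa'+1-2\kappa't}{\kappa'-1}\big)$ takes the values $1,-1,1,\dots$ For $q=0$, let $t_0=1$. Put

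$$r_j=\lceil Dt_j\rceil,\qquad\lambda_j=\prod_{i\ne j}\frac{r_i}{r_i-r_j},\qquad\delta'=\Big(\sum_j|\lambda_j|\Big)^{-1}.$$

For large $D$ the $r_j$ are distinct. Lagrange interpolation gives

$$\sum_j\lambda_jQ(r_j)=Q(0)\qquad\text{whenever }\deg Q\le q. \tag{15}$$

The sign of $\lambda_j$ is $(-1)^j$. As $D\to\infty$, the $\lambda_j$ converge to the corresponding coefficients for the nodes $t_j$. Interpolating the Chebyshev polynomial at those nodes shows that $1/\delta'\to T_q\big(\frac{\kappa'+1}{\kappa'-1}\big)$. We may therefore arrange $|\delta'-\delta_q|\le\varepsilon$. For $q=0$ we have $\delta'=1$.

*Step 2: two gadgets.* A *flower* $F_r$ is a clique of $D+1-r$ vertices, called *cores*, each joined to $r$ private leaves, called *ports*. Choose an integer $H>0$ so that every $H|\lambda_j|/(D+1-r_j)$ is an even integer, and take that many copies of $F_{r_j}$.

Let $A$ be the disjoint union of the copies with $\lambda_j<0$, and $B$ that of the copies with $\lambda_j>0$. Since $\sum_j\lambda_j=1$, the graph $B$ holds a fraction $(1+\delta')/2$ of the cores.

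For $\omega=\pm1$, the gadget $\Gamma_\omega$ consists of one copy of $A$ and one copy of $B$ for each label $c=\pm1$. Every vertex in these two copies has label $c$. We color the vertices as follows.

- A port has color $(\text{port},c)$.
- A core in $B$ has color $(\text{core},\omega c)$.
- A core in $A$ has color $(\text{core},-\omega c)$.

The two gadgets have equally many vertices of each color. Write $|\Gamma|$ for their size, and let $\mu$ be the fraction of vertices that are cores. Then $\mu\le\kappa/D$. We take $D$ so large that $\mu\le\min\{\varepsilon,1-\gamma\}$ and $n_l\mu\le\varepsilon/8$.

**Claim.** Place $\Gamma_\omega$ on a fixed set of colored slots by a uniformly random color-preserving bijection. For any fixed set of at most $q+1$ slots, the law of the induced graph does not depend on $\omega$.

To prove this, let $F$ be a connected colored graph with at most $q+1$ vertices. We count its injective color-preserving homomorphisms into $\Gamma_\omega$.

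If $F$ is a single port, the count does not depend on $\omega$. The same holds if $F$ has only cores, because each core color occupies one copy of $A$ and one copy of $B$.

In the remaining case, the count is zero unless $F$ has $i\ge1$ cores of one color, carrying $b_1,\dots,b_i$ pendant ports of one color, with $\sum_lb_l\ge1$. In terms of falling factorials, the count in a suitably colored $F_r$ is then

$$(D+1-r)_i\prod_l(r)_{b_l}=(D+1-r)\,Q(r).$$

Here $\deg Q=i-1+\sum_lb_l\le q$ and $Q(0)=0$. The colors of $F$ select a copy of $B$ in one gadget and a copy of $A$ in the other. The two counts therefore differ by $\pm H\sum_j\lambda_jQ(r_j)$, which is zero by (15).

Every homomorphism is an injective homomorphism from a quotient, and quotients of connected graphs are connected. So the homomorphism counts agree for connected $F$. They multiply over components, so they agree for all $F$ with at most $q+1$ vertices. Möbius inversion over quotients, followed by inclusion–exclusion over edges, gives equal counts of induced embeddings (see [Lovász 2012, Ch. 5]). Dividing by the number of color-preserving injections proves the claim.

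*Step 3: the population graph.* Let $\nu=\min\{\lfloor\log_2k\rfloor,\lfloor N/|\Gamma|\rfloor\}$. Take $\nu$ groups, each with slots for $G$ gadgets. The slot set $V$ has size $\nu G|\Gamma|$. Choose $G$ so that

$$D+4\sqrt D\le|V|/N\le\kappa\big(D/\kappa'-4\sqrt D\big). \tag{16}$$

This is possible because the interval has length at least one for large $D$, and $\nu|\Gamma|\le N$.

Draw $\omega$ uniformly from $\{\pm1\}^\nu$. In group $i$, place $G$ copies of $\Gamma_{\omega_i}$ by independent random bijections. On the port slots of each label, add a fixed $(D-1)$-regular graph whose nontrivial adjacency eigenvalues have absolute value at most $3\sqrt D$. Such graphs exist on every sufficiently large even number of vertices [Friedman 2008]. The resulting graph is $D$-regular and has no edge between the classes.

Within a class, the combinatorial Laplacian is $DI-\mathrm{Adj}$. Suppose the core–port edges are omitted from $\mathrm{Adj}$. Then the ports contribute one eigenvalue $1$ and others within $3\sqrt D$ of $D$, while the cliques contribute eigenvalues $r_j$ and $D+1$. The omitted edges form disjoint stars, whose adjacency matrix has norm at most $\sqrt D$.

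By Weyl's inequality, every eigenvalue of the class except the smallest lies in $[D/\kappa'-4\sqrt D,\ D+4\sqrt D]$. The smallest is $0$, with a constant eigenvector. Under the uniform distribution on $V$, the operator $L$ is $N/|V|$ times the combinatorial Laplacian. So (16) gives (A1)–(A3) with $\eta=0$.

For $\omega'\in\{\pm1\}^\nu$, define a source $f_{\omega'}$. It equals $c$ on color $(\text{port},c)$, and it equals $\omega'_i\sigma$ on color $(\text{core},\sigma)$ in group $i$. Repeat sources if needed to obtain $k$ of them. Let $h$ equal the label on ports and $0$ on cores. Then $\operatorname{Cov}(h,Y)=1-\mu\ge\gamma$.

On color $(\text{core},\sigma)$ in group $i$, the mean label is $\delta'\omega_i\sigma$. So $f_\omega$ is a best source, with error $\mu(1-\delta')/2$. The conditional mean of $Y$ given color and group is

$$\tfrac{1+\delta'}2f_\omega+\tfrac{1-\delta'}2f_{-\omega}\in\mathcal H.$$

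Every member of $\mathcal H$ is a function of color and group, so $R^*=\mu(1-\delta'^2)/4$.

*Step 4: Euclidean realization.* Encode the color and group of a slot $v$ by a number $z_v\in[0,1/(4\sqrt D)]$. Give each edge $e$ an independent vector $\psi_e\sim\mathcal N(0,I_d/d)$, where $d=\lceil128D^2\log(|V|^2N)\rceil$. Set

$$\psi_v=D^{-1/2}\sum_{e\ni v}\psi_e,\qquad x_v=(z_v,\psi_v),\qquad W(x,x')=\mathbf 1\{|x-x'|^2\le2-1/D\}.$$

The sources and the anchor become fixed functions of the first coordinate.

For $v\ne v'$, the quantity $|\psi_v-\psi_{v'}|^2$ is distributed as $\chi_d^2/d$ times $2-2/D$ if the slots are adjacent, and times $2$ otherwise. We use the bound $\Pr(|\chi^2_d/d-1|>s)\le2e^{-ds^2/8}$ with $s=1/(4D)$. With probability at least $1-1/N$, all these squared distances are within $1/(2D)$ of their means.

On that event, the points are distinct and $W$ reproduces the graph. The loops $W(x,x)=1$ do not affect $L$, and (A1) still holds by (16). Our family consists of the uniform distributions on the labeled points $x_v$, over all outcomes in this event.

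*Step 5: indistinguishability.* Condition on the $n$ sampled slots, whose law does not depend on $\omega$. The first coordinates of the sample are then fixed. Given the placements, the other coordinates are jointly Gaussian, with a covariance determined by the graph induced on the sampled slots.

The gadgets are placed independently, and the label of a port is determined by its color. By the claim, changing $\omega_i$ leaves the conditional law of the data unchanged unless one of two events occurs:

- some gadget of group $i$ is hit at least $q+2$ times;
- a labeled point is a core of group $i$.

So the total variation distance between the two laws is at most

$$G\Big(\frac n{\nu G}\Big)^{q+2}+n_l\mu\ \le\ |\Gamma|^{q+1}\frac{n^{q+2}}{\nu N^{q+1}}+\frac\varepsilon8\ \le\ \frac\varepsilon4. \tag{17}$$

The first inequality uses $\nu G\ge N/|\Gamma|$. The second holds for small $c_0$, because $n^{q+2}/N^{q+1}\le c_0\min\{\log k,N\}$.

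*Step 6: the risk.* Let $v$ be an independent uniform test slot. Replace $\psi_v$ in the test point by a fresh $\mathcal N(0,I_d/d)$ vector $\psi$. Given the placements and the slots, this does not change the joint law of the data and the test point, unless $v$ equals or neighbors a sampled slot. That event has probability at most $(D+1)n/|V|\le c_0$. So either expected loss changes by at most $c_0$.

The law of $(z_v,Y_v)$ is the same for every placement with a given $\omega$. Hence, given $\omega$, the modified test example is independent of the data.

Let $m_i\in[-1,1]$ be the average of $\sigma\,g(z_v,\psi)$ over $\psi$ and over the core slots $v$ of group $i$, where $\sigma$ is the sign in the color of $v$. This is a function of the learner's output alone. By (17), $E[\omega_im_i]\le\varepsilon/4$. Therefore

$$E[\,gY\mid v\text{ is a core}\,]=\frac{\delta'}\nu\sum_iE[\omega_im_i]\le\frac\varepsilon4 .$$

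Since $(g-Y)^2\ge1-2gY$, averaging over the construction gives

$$E\operatorname{err}(g)\ge\frac\mu2\Big(1-\frac\varepsilon4\Big)-c_0,\qquad E\,R(g)\ge\frac\mu4\Big(1-\frac\varepsilon2\Big)-c_0.$$

Discarding the failure event of Step 4 costs at most $1/N\le c_0$. Taking $c_0\le\varepsilon\mu/16$ proves both bounds.

For selection, use $\nu=1$. Then (17) holds when $n^{q+2}/N^{q+1}\le c_0$. Any rule picks $f_{-\omega}$ with average probability at least $(1-\varepsilon/4)/2$, and this source has error $\mu(1+\delta')/2$. Discarding the failure event again completes the proof. □

### E: Proof of Proposition 1

PROOF. For $q=1$ we have $p(t)=2\kappa t/(\kappa+1)$ and $1/(1-\delta^2)=(\kappa+1)^2/(4\kappa)$. The objective in (1) is a positive multiple of the average of $\hat E_1(f_\beta,f_\beta)$ over all orderings of the sample. By Jensen's inequality and Lemma 1, the averaged form has maximal entrywise error $\Delta$ with $E\Delta\le C\zeta$.

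Put $e=f^{\rm Lap}-Y$ and $u=f^{\rm Lap}-f^*$. First-order optimality and $LY=0$ give $\langle e,p(L)u\rangle\le C\Delta$. Every $f\in\mathcal H$ has $E|f-Y|\le2\varepsilon_0$, so $|b(f)|\le C\varepsilon_0$ and $|\langle e,\Pi u\rangle|\le C\varepsilon_0^2$. By (12),

$$\langle e,u\rangle\le\delta\|e\|\|u\|+C(\varepsilon_0^2+\Delta).$$

As in the proof of (7), this gives $(1-\delta^2)\|e\|^2\le4R^*+C(\varepsilon_0^2+\Delta)$. Taking expectations proves the first assertion.

For the second, apply (15) with $Q(r)=r$. It shows that $A$ and $B$ have equally many ports. The population energy of $\beta f_\omega+(1-\beta)f_{-\omega}$ is therefore a positive multiple of $\beta^2+(1-\beta)^2$. By the strong law of large numbers on the finite support, the empirical minimizer tends to $\beta=1/2$. The limiting predictor is $h$, and $R(h)=\mu/4=R^*/(1-\delta'^2)$. □
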